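# Tensor Relaxation and Symmetric Rank: Comon's Conjecture Fails by a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For rank-one approximation of a symmetric tensor, nothing is gained by letting the vectors in different modes differ. We show that for sums of many rank-one terms this relaxation can save a fixed fraction of the terms. For every order $d\ge 3$ there is a constant $c_d>0$, and there are explicit rational symmetric tensors of arbitrarily large rank, such that the symmetric rank over $\mathbb C$ is at least $1+c_d$ times the rank over $\mathbb Q$. The saving already occurs when a single mode is relaxed. Consequently, for each fixed order, the largest difference between symmetric rank and rank among tensors of rank at most $r$ grows linearly in $r$. The proof has three steps. We first bound the symmetric rank of a tensor with adjoined slices by a quantity that counts variables. We then build one block of fixed size on which relaxation helps. Finally, we show that the cost of symmetry accumulates over copies of this block. The results concern exact rank, and no claim is made about border rank.

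**Keywords:** symmetric tensor, tensor relaxation, symmetric rank, Comon's conjecture.

**Mathematics Subject Classification:** 15A69, 14N07, 90C26.

## 1 Introduction

Symmetric tensor models are often solved by replacing the repeated vector in $x\otimes\cdots\otimes x$ with $d$ independent vectors. The relaxed model is linear in each block of variables, so block methods apply to it. Chen, He, Li and Zhang [3] based their Maximum Block Improvement approach to spherical polynomial optimization on the fact that this relaxation is exact. In their formulation, a best symmetric rank-one approximation of a symmetric tensor is also best among all rank-one tensors. This fact goes back to Banach [2]. It leads to the question of how much the relaxation can gain when there are $r$ terms. Friedland and Stawiska [7] studied this for best approximations, and Mickelin and Karaman [12] showed that symmetry can be lost under orthogonality constraints.

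For exact decompositions, the assertion that nothing is gained is *Comon's conjecture* [4]: the rank of a symmetric tensor equals its symmetric rank.- The conjecture holds when the rank is small compared with the order or with the rank of a flattening [6, 15].
- Shitov [13] gave the first counterexample, of order three; see also the erratum [5]. Further examples followed, including a real one of order six by Wang and Seigal [14].
- Lovitz [10] recently constructed a $27\times27\times27$ tensor of rank $55$ and symmetric rank $56$. He recorded as open whether the two ranks can differ by more than one.
- J. Li [9] then showed that they can, in order three.

These results leave open whether the conjecture is essentially correct, for instance up to an additive constant or a factor $1+o(1)$. We know of no earlier construction with an unbounded difference. The natural candidate is a direct sum of counterexamples. The difficulty is that one symmetric term can involve all the summands, so a lower bound for one copy does not give a lower bound for the sum.

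We prove that the difference can be a constant fraction of the rank, in every order $d\ge3$. This is the largest possible order of growth, since the symmetric rank is at most $2^{d-1}$ times the rank. Our short decompositions use only terms $a\otimes b\otimes\cdots\otimes b$. The same separation therefore holds for the partially symmetric version of the problem studied by Gesmundo, Oneto and Ventura [8].

Two ideas are taken from earlier work. One is to adjoin rank-one slices to a tensor. This device belongs to the substitution method (see [1]) and underlies the counterexamples cited above. The related idea of producing a prescribed slice from rank-one slices in auxiliary variables is Shitov's [13]. The other is the splitting theorem of Lovitz and Petrov [11], which is the only result we use without proof. Our contribution is a lower bound that accumulates over direct sums, together with a block to which it applies in every order.

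Section 2 introduces the models and states the main theorem. Section 3 bounds the ranks of a tensor with adjoined slices. Section 4 constructs the examples and proves the theorem. Section 5 gives its consequences for the relaxation.

## 2 Notations and Models

Throughout, $d\ge3$ and $e:=d-1\ge2$. Vector spaces are finite-dimensional and complex. We identify the space $\mathrm{Sym}^kV$ of symmetric tensors of order $k$ with the forms of degree $k$ whose variables are vectors of $V$. Thus $x^k=x^{\otimes k}$. For $\mathcal U\subseteq \mathrm{Sym}^eV$, we write $V\mathcal U\subseteq\mathrm{Sym}^dV$ for the span of all products $vu$ with $v\in V$ and $u\in\mathcal U$.

A covector $\xi\in V^*$ acts on forms as the derivation $\partial_\xi$ with $\partial_\xi x=\xi(x)$. The *support* of $F\in\mathrm{Sym}^kV$ is the smallest subspace $S$ with $F\in\mathrm{Sym}^kS$. It is spanned by the derivatives of $F$ of order $k-1$, and $\partial_\xi F=0$ exactly when $\xi$ vanishes on it. The support of a space of forms is the sum of the supports of its members.

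If $k\ge2$ and the forms $F_j$ are supported on independent subspaces, then their first derivatives cannot cancel one another. Hence

$$\operatorname{supp}\sum_jF_j=\bigoplus_j\operatorname{supp}F_j. \tag{1}$$

Let $F$ be a symmetric tensor over $\mathbb K\in\{\mathbb Q,\mathbb R,\mathbb C\}$. Consider three ways of decomposing it over $\mathbb K$:

$$
\begin{aligned}
(H)\qquad &F=\sum_{j=1}^r\lambda_j\,x_j\otimes x_j\otimes\cdots\otimes x_j,\\
(M)\qquad &F=\sum_{j=1}^r a_j\otimes b_j\otimes\cdots\otimes b_j,\\
(T)\qquad &F=\sum_{j=1}^r x_{j,1}\otimes x_{j,2}\otimes\cdots\otimes x_{j,d}.
\end{aligned}
$$

These are the $r$-term counterparts of the homogeneous, mixed and multilinear models in [3]. Denote the least feasible $r$ by $\operatorname{srank}_{\mathbb K}F$, $\operatorname{prank}_{\mathbb K}F$ and $\operatorname{rank}_{\mathbb K}F$, respectively. None of them increases when the field is enlarged, and

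$$\operatorname{rank}_{\mathbb K}F\le\operatorname{prank}_{\mathbb K}F\le\operatorname{srank}_{\mathbb K}F\le2^{d-1}\operatorname{rank}_{\mathbb K}F. \tag{2}$$

The last inequality follows by symmetrizing $(T)$ and applying the polarization identity to each term.

Put $\theta_3:=4/3$, and $\theta_d:=2$ for $d\ge4$.

**Theorem 2.1** *For every $d\ge3$ there is a positive integer $m_d$ with the following property. For every $s\ge1$ there is an explicit rational symmetric tensor $F_s$ of order $d$, of dimension proportional to $s$, such that*

$$\operatorname{rank}_{\mathbb Q}F_s\le\operatorname{prank}_{\mathbb Q}F_s\le(dm_d+1)\,s,\qquad \operatorname{srank}_{\mathbb C}F_s\ge(dm_d+\theta_d)\,s.$$

*In particular, $\operatorname{srank}_{\mathbb C}F_s\ge(1+c_d)\operatorname{rank}_{\mathbb Q}F_s$, where $c_d=(\theta_d-1)/(dm_d+1)$. For $d=3$ one has $m_3\le399$ and $c_3\ge1/3594$.*

## 3 Tensors with Adjoined Slices

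Let $x_1,\dots,x_m\in V$ have linearly independent $e$-th powers, and let $\mathcal U$ be the span of these powers. Take $R\in\mathrm{Sym}^dV$ and a new space $Y$ with basis $y_1,\dots,y_m$. In this section we study

$$F=\sum_{k=1}^m y_kx_k^{\,e}+R\ \in\ \mathrm{Sym}^d(V\oplus Y). \tag{3}$$

In model $(M)$, the first sum absorbs any tensor in $V\otimes\mathcal U$, symmetric or not, at no extra cost.

**Proposition 3.1** *Suppose that $R-\sum_{l=1}^s a_l\otimes b_l^{\,e}\in V\otimes\mathcal U$, and that $R$ and all $x_k,a_l,b_l$ are rational. Then $\operatorname{prank}_{\mathbb Q}F\le dm+s$.*

*Proof.* Take distinct rationals $t_1,\dots,t_e$ with sum zero, and put $\gamma_j=\prod_{i\ne j}(t_j-t_i)^{-1}$. The divided difference $\sum_j\gamma_jt_j^k$ equals $0$ for $k\le e-2$, equals $1$ for $k=e-1$, and equals $\sum_jt_j=0$ for $k=e$. Therefore $\sum_j\gamma_j(t_jx+y)^e=e\,x^{e-1}y$. As tensors,

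$$d\cdot yx^e=y\otimes x^e+\sum_{j=1}^e\gamma_j\,x\otimes(t_jx+y)^e.$$

So each $y_kx_k^e$ is a sum of $d$ terms of type $(M)$, one of which is $(y_k/d)\otimes x_k^e$.

Write $R=\sum_la_l\otimes b_l^e+\sum_kg_k\otimes x_k^e$ with rational $g_k\in V$. Merging $g_k\otimes x_k^e$ with $(y_k/d)\otimes x_k^e$ for each $k$ leaves $dm+s$ terms. $\square$

For the lower bound, define

$$z(S):=\dim\operatorname{supp}\,(\mathcal U\cap\mathrm{Sym}^eS)$$

for a subspace $S\subseteq V$, and

$$\omega(\mathcal U,R):=\min\{\,2\dim S-z(S)\ :\ \mathrm{Sym}^dS\ \text{meets}\ R+V\mathcal U\,\}.$$

Thus $\omega$ measures how many variables are needed to represent $R$ modulo $V\mathcal U$, with a discount for variables that support elements of $\mathcal U$.

A finite family of nonzero vectors *splits* if it has a partition into two nonempty subfamilies whose spans intersect trivially.

**Theorem 3.2 (Lovitz and Petrov [11])** *Consider a finite family of at least two nonzero tensors $v_{j,1}\otimes\cdots\otimes v_{j,d}$. Let $n_i$ be the dimension of the span of their $i$-th factors. If the family does not split, then its span has dimension at least $1+\sum_{i=1}^d(n_i-1)$.*

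**Theorem 3.3** *The tensor (3) satisfies*

$$\operatorname{srank}_{\mathbb C}F\ \ge\ dm+\frac{\theta_d}{4}\,\omega(\mathcal U,R).$$

*Proof.* Take a shortest decomposition $F=\sum_j\ell_j^d$, and write its length as $dm+\sigma$. Let $\eta_j$ be the $Y$-component of $\ell_j$. Call a term *free* if $\eta_j=0$, and let $f$ be the number of free terms.

*Step 1: grouping the other terms.* Since $F$ has degree at most one in $Y$,

$$\sum_j\eta_j\otimes\eta_j\otimes\ell_j^{\otimes(d-2)}=0. \tag{4}$$

Partition the non-free indices into minimal nonempty sets over which the sum (4) vanishes. Call these sets *clusters*. For a cluster $\alpha$, put

$$Z_\alpha=\operatorname{span}\{\ell_j:j\in\alpha\},\qquad S_\alpha=Z_\alpha\cap V,\qquad t_\alpha=\dim S_\alpha,\qquad \mu_\alpha=\dim Z_\alpha-t_\alpha.$$

The $\eta_j$ with $j\in\alpha$ span a space of dimension $\mu_\alpha\ge1$.

The tensors in (4) indexed by $\alpha$ do not split, since otherwise each part would sum to zero. They span at most $|\alpha|-1$ dimensions. Theorem 3.2 gives

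$$|\alpha|\ge2+2(\mu_\alpha-1)+(d-2)(\mu_\alpha+t_\alpha-1)=d\mu_\alpha+(d-2)(t_\alpha-1). \tag{5}$$

Let $F_\alpha=\sum_{j\in\alpha}\ell_j^d$. Any two derivations from $Y^*$ together annihilate $F_\alpha$, and $Y^*$ restricts onto the annihilator of $S_\alpha$ in $Z_\alpha^*$. Hence $F_\alpha$ has degree at most one in a complement of $S_\alpha$ in $Z_\alpha$. Setting $\mathcal Q_\alpha=\{\partial_\xi F_\alpha:\xi\in Y^*\}$, we obtain

$$\mathcal Q_\alpha\subseteq\mathrm{Sym}^eS_\alpha,\qquad\dim\mathcal Q_\alpha\le\mu_\alpha,\qquad F_\alpha\in Z_\alpha\mathcal Q_\alpha+\mathrm{Sym}^dS_\alpha. \tag{6}$$

If $t_\alpha=0$ then $F_\alpha=0$, which cannot happen in a shortest decomposition. So $\tau:=\sum_\alpha(t_\alpha-1)$ is a sum of nonnegative terms.

Differentiating $F$ in the $y_k$ shows that $\mathcal U\subseteq\mathcal U':=\sum_\alpha\mathcal Q_\alpha$. Consequently $p:=\sum_\alpha\mu_\alpha-m\ge0$. Summing (5) over the clusters gives

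$$\sigma\ \ge\ f+dp+(d-2)\tau. \tag{7}$$

*Step 2: representing $R$ with few variables.* Suppose that $a$ clusters have $\mathcal Q_\alpha=0$. Then $\dim\mathcal U'\le m+p-a$. Choose a basis $q_1,\dots,q_{p'}$ of $\mathcal U'$ modulo $\mathcal U$, taking each $q_i$ from a single $\mathcal Q_\alpha$. Call a cluster *exceptional* if it supplied some $q_i$ or if $\mathcal Q_\alpha=0$. Since $p'\le p-a$, at most $p$ clusters are exceptional.

Set $y_1=\cdots=y_m=0$ in the decomposition of $F$. By (6),

$$R\ \in\ \sum_{j\ \mathrm{free}}\ell_j^d+V\mathcal U'+\sum_\alpha\mathrm{Sym}^dS_\alpha.$$

If $\alpha$ is not exceptional and $t_\alpha=1$, then $\mathrm{Sym}^dS_\alpha\subseteq V\mathcal Q_\alpha$, so this summand can be omitted. Moreover, every element of $V\mathcal U'$ is congruent modulo $V\mathcal U$ to $\sum_{i\le p'}g_iq_i$ for some $g_i\in V$.

It follows that $R+V\mathcal U$ meets $\mathrm{Sym}^dS$, where $S$ is spanned by:

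- the free vectors $\ell_j$ and the vectors $g_i$;
- the spaces $S_\alpha$ of the exceptional clusters;
- the spaces $S_\alpha$ of the other clusters with $t_\alpha\ge2$.

List the clusters of the last kind in any order. Call one *fresh* if its space meets the sum of the preceding spaces trivially. A cluster in this list that is not fresh adds at most $t_\alpha-1$ dimensions. If $h$ is the number of fresh clusters, then

$$h\le\tau,\qquad\dim S\le f+2p+\tau+h. \tag{8}$$

*Step 3: the discount.* Choose a nonzero form in $\mathcal Q_\alpha$ for each fresh cluster. These $h$ forms have independent supports and belong to $\mathcal U'\cap\mathrm{Sym}^eS$. Their span meets $\mathcal U$ in dimension at least $h-p$. A general member of this intersection therefore involves at least $h-p$ of the chosen forms. By (1), $z(S)\ge h-p$.

Together with (8), this gives

$$\omega(\mathcal U,R)\le2\dim S-z(S)\le2f+5p+2\tau+h\le2f+5p+3\tau.$$

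By (7), the right side is at most $3\sigma$ if $d=3$, and at most $2\sigma$ if $d\ge4$. $\square$

## 4 A Linear Gap between $(H)$ and $(T)$

We now construct a pair $(\mathcal U,R)$ that satisfies the hypothesis of Proposition 3.1 with $s$ terms and has $\omega(\mathcal U,R)\ge4s$. It consists of $s$ copies of one block.

### 4.1 The basic block

Suppose that vectors $P_1,\dots,P_K$ have the same $e$-th power modulo $\mathcal U$. Then $\sum_iP_i^d$ is congruent, modulo $V\otimes\mathcal U$, to the single term $(\sum_iP_i)\otimes P_1^e$. The following construction arranges this while keeping the $P_i$ far apart.

**Construction B: The block $(V_0,\mathcal U_0,R_0)$**

**0** *(Variables).* Put $K=3d-2$. The space $V_0$ has a basis of variables

$$p_{i,c},\quad u_{i,k,c},\quad v_{i,k,c},\quad h_{k,c}\qquad(1\le i\le K,\ \ 1\le k,c\le d,\ \ k\ne c).$$

The last index of a variable is its *colour*. The *group* $N_i$ consists of the $p$-, $u$- and $v$-variables with first index $i$. Its *core* $B_i\subset N_i$ consists of the $p$- and $u$-variables. The $h$-variables belong to no group.

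**1** *(Paths).* For each pair $(i,k)$, start from the monomial $\prod_{c\ne k}p_{i,c}$. Perform three phases, changing one variable at a time in increasing order of colour:

$$p_{i,c}\to u_{i,k,c}\ \text{ for all }c\ne k;\qquad u_{i,k,c}\to v_{i,k,c}\ \text{ for all }c\ne k;\qquad v_{i,k,c}\to h_{k,c}\ \text{ for all }c\ne k.$$

This path has $3e$ steps and ends at $\prod_{c\ne k}h_{k,c}$. Let $\Phi_k$ be the set of monomials on the paths $(1,k),\dots,(K,k)$.

**2** *(Slices).* Let $\mathcal U_0=\sum_L\mathrm{Sym}^eL$, where $L$ ranges over two kinds of subspaces:

- for each $i$, the span of any $d-2$ of $p_{i,1},\dots,p_{i,d}$;
- for each step $gw\to gw'$ of a path, the span of $w-w'$ and the $e-1$ variables of $g$.

**3** *(Form).* Put $P_i=\sum_cp_{i,c}$ and $R_0=\sum_{i=1}^KP_i^d$.

Each $L$ is defined over $\mathbb Q$, so $\mathcal U_0$ has a basis consisting of $e$-th powers of rational vectors. We put $m_d:=\dim\mathcal U_0$.

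**Lemma 4.1** *The block has the following properties.*

1. *$P_i^e-P_1^e\in\mathcal U_0$ for every $i$.*
2. *If a monomial occurring in an element of $\mathcal U_0$ contains a variable of $B_i$, then all its variables belong to $N_i$.*
3. *For every $i$, every form in $R_0+V_0\mathcal U_0$ involves a variable of $B_i$.*

*Proof.* Modulo the slices of the first kind, $P_i^e$ equals $e!\sum_k\prod_{c\ne k}p_{i,c}$. The slices of the second kind contain the difference of any two consecutive monomials on a path. Thus $P_i^e\equiv e!\sum_k\prod_{c\ne k}h_{k,c}$ for all $i$, which proves part 1.

The subspaces of the first kind, and those arising in the first two phases, each involve a single group and no other variable. Those arising in the third phase involve no core variable. This proves part 2.

For part 3, fix $i$ and consider the set of monomials

$$\mathcal C=\{\,w\varphi\ :\ 1\le k\le d,\ \ w\in B_i\text{ has colour }k,\ \ \varphi\in\Phi_k\,\}.$$

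Each has exactly one variable of each colour. We claim that for a variable $x$ of colour $k$ and $\varphi\in\Phi_k$,

$$x\varphi\in\mathcal C\iff x\in B_i. \tag{9}$$

Only the forward implication needs proof. Suppose $x\varphi=w\varphi'$, where $w\in B_i$ has colour $k'$ and $\varphi'\in\Phi_{k'}$. If $k'=k$, then $x=w$.

If $k'\ne k$, then $w$ divides $\varphi$ and $x$ divides $\varphi'$. Since $d\ge3$, the monomials $\varphi$ and $\varphi'$ also share a variable of a third colour. The only variables common to $\Phi_k$ and $\Phi_{k'}$ are $p$-variables, so the shared variable is some $p_{j,c}$. A path monomial containing $p_{j,c}$ has all its variables in $B_j$. Hence $w,x\in B_j$, and $w\in B_i$ forces $j=i$. This proves (9).

Let $G$ be the linear functional that sums the coefficients of the monomials in $\mathcal C$. We check that $G$ vanishes on $V_0\mathcal U_0$. Each $L$ was given with a basis of vectors of distinct colours. Multiply a monomial of degree $e$ in this basis by a variable $x$. The product contains all $d$ colours only if it has the form $xg(w-w')$, where $gw,gw'\in\Phi_k$ and $x$ has colour $k$. By (9), $G$ vanishes on such a product as well.

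On the other hand, $G(R_0)=d!$. So every form in $R_0+V_0\mathcal U_0$ contains a monomial of $\mathcal C$, and each such monomial contains a variable of $B_i$. $\square$

The next lemma is the estimate needed for one block. It involves two subspaces because a block in a direct sum can share variables with other blocks. Here $z$ is taken with respect to $\mathcal U_0$.

**Lemma 4.2** *Let $S'\subseteq S''\subseteq V_0$ be subspaces, and let $E\in R_0+V_0\mathcal U_0$. Suppose that*

$$\partial_\xi E\in\mathcal U_0\cap\mathrm{Sym}^eS''\quad\text{for every }\xi\in V_0^*\text{ vanishing on }S'. \tag{10}$$

*Then $\dim S'+\dim S''\ge4+z(S')$.*

*Proof.* Since $z(S')\le\dim S'$, we may assume $\dim S''\le3$.

Choose a basis $\{g_j\}$ of a complement of $S''$, with dual covectors $\xi_j$ vanishing on $S''$. By (10), $q_j:=\partial_{\xi_j}E$ belongs to $\mathcal U_0\cap\mathrm{Sym}^eS''$. The form

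$$E':=E-\sum_jg_jq_j$$

is annihilated by every $\partial_{\xi_j}$. So it belongs to $\mathrm{Sym}^dS''$, as well as to $R_0+V_0\mathcal U_0$. For forms supported on $S''$, the derivation $\partial_\xi$ depends only on the restriction of $\xi$ to $S''$.

*Step 1: a redundant family of covectors.* Write $w^*$ for the coordinate covector of a variable $w$. Let $\Xi_i\subseteq(S'')^*$ be the span of the restrictions of the $w^*$ with $w\in B_i$. Lemma 4.1(3), applied to $E'$, shows that every $\Xi_i$ is nonzero.

Start with $I=\{1,\dots,K\}$. Whenever deleting at most $e$ indices from $I$ makes $\sum_{i\in I}\Xi_i$ smaller, delete them. This sum initially has dimension at most three, and $K=3e+1$. A third deletion would leave $I$ nonempty with a zero sum, so at most two deletions occur. We end with a nonzero space

$$\Xi=\sum_{i\in I}\Xi_i$$

that is unchanged when any $e$ or fewer indices are omitted. Let $S^\circ\subsetneq S''$ be its common kernel.

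*Step 2: two vanishing statements.* We claim that

$$\mathcal U_0\cap\mathrm{Sym}^eS''\subseteq\mathrm{Sym}^eS^\circ, \tag{11}$$

$$\partial_\xi\partial_{\xi'}E'=0\quad\text{for all }\xi,\xi'\in\Xi. \tag{12}$$

For (11), take $q\in\mathcal U_0\cap\mathrm{Sym}^eS''$, $\xi\in\Xi$, and arbitrary variables $w_2,\dots,w_e$. By Step 1, $\xi$ is a combination of restricted covectors $w^*$, where each $w$ is a core variable whose group contains none of $w_2,\dots,w_e$. By Lemma 4.1(2), the monomials $ww_2\cdots w_e$ do not occur in $q$. Thus $\partial_{w_2^*}\cdots\partial_{w_e^*}\partial_\xi q=0$. The variables were arbitrary, so $\partial_\xi q=0$, which proves (11).

For (12), fix variables $w_3,\dots,w_d$. Expand $\xi$ in core covectors $w^*$ from groups that avoid these variables. For each such $w$, expand $\xi'$ in core covectors $w'^*$ from groups that also avoid $w$. At most $e$ groups are excluded, so both expansions exist.

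The monomial $ww'w_3\cdots w_d$ does not occur in $R_0$, because it meets two groups. If any one factor is removed, what remains contains a core variable together with a variable outside that variable's group. By Lemma 4.1(2), the monomial therefore occurs in no element of $V_0\mathcal U_0$. So it does not occur in $E'$, and (12) follows.

*Step 3: a derivative outside $\mathcal U_0$.* Fix $i\in I$. We claim that

$$\partial_{w^*}E'\notin\mathcal U_0\quad\text{for some }w\in B_i. \tag{13}$$

Suppose not. Take a basis $\{\zeta_j\}$ of $\Xi_i$ and dual vectors $a_j\in S''$. Then $E'-\sum_ja_j\partial_{\zeta_j}E'$ belongs to $R_0+V_0\mathcal U_0$. By (12), all derivations from $\Xi_i$ annihilate it, so it involves no variable of $B_i$. This contradicts Lemma 4.1(3).

Fix $w$ as in (13). By (12), $\partial_{w^*}E'\in\mathrm{Sym}^eS^\circ$, and hence

$$\mathrm{Sym}^eS^\circ\not\subseteq\mathcal U_0. \tag{14}$$

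By (11), $\partial_{w^*}q_j=0$ for all $j$. Therefore

$$\partial_{w^*}E=\partial_{w^*}E'+\sum_jw^*(g_j)\,q_j\notin\mathcal U_0.$$

In view of (10), $w^*$ does not vanish on $S'$. So $S'\not\subseteq S^\circ$, and (11) gives

$$z(S')\le\dim(S'\cap S^\circ)\le\dim S'-1.$$

*Step 4: conclusion.* If $\dim S''=3$, the last inequality proves the lemma.

Otherwise, since $S^\circ$ is a proper subspace and is nonzero by (14), we have $\dim S''=2$ and $\dim S^\circ=1$. Now (11) and (14) imply $\mathcal U_0\cap\mathrm{Sym}^eS''=0$. Hence $z(S')=0$ and $E=E'$, and (10) shows that $E$ is supported on $S'$. Also $E\ne0$ by Lemma 4.1(3). If $S'$ were a line, $E$ would be a nonzero multiple of $a^d$ with $a\notin S^\circ$, contrary to (12). So $\dim S'=2$, as required. $\square$

### 4.2 Direct sums of the block

Let $(V_l,\mathcal U_l,R_l)$, for $l=1,\dots,s$, be copies of the block in disjoint variables. Put

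$$V=\bigoplus_lV_l,\qquad\mathcal U=\bigoplus_l\mathcal U_l,\qquad R=\sum_lR_l.$$

**Proposition 4.3** *We have $\omega(\mathcal U,R)\ge4s$.*

*Proof.* Let $E\in(R+V\mathcal U)\cap\mathrm{Sym}^dS$. Separate its terms according to their degrees in the blocks:

$$E=\sum_lE_l+\sum_{l\ne k}E_{lk},\qquad E_l\in R_l+V_l\,\mathcal U_l,\qquad E_{lk}\in V_k\,\mathcal U_l.$$

Let $\widehat S$ be the span of those vectors of $S$ that have nonzero components in at most two blocks. Put $S'_l=S\cap V_l$, and let $S''_l\supseteq S'_l$ be the projection of $\widehat S$ to $V_l$. We verify (10) for $E_l$, $S'_l$ and $S''_l$. Define

$$\mathcal W_l=\operatorname{span}\{\partial_\xi E_{lk}:k\ne l,\ \xi\in V_k^*\}\subseteq\mathcal U_l.$$

First, fix $k\ne l$. Apply to $E$ one derivation from $V_k^*$ and $e-1\ge1$ derivations from $V_l^*$. The result is a vector of $S$. It lies in $V_l\oplus V_k$, because no monomial of $E$ meets three blocks. Its $V_l$-component is the corresponding derivative of $E_{lk}$. As $k$ and the derivations vary, these components span $\operatorname{supp}\mathcal W_l$. Hence

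$$\mathcal W_l\subseteq\mathcal U_l\cap\mathrm{Sym}^eS''_l.$$

Next, let $D\in\mathrm{Sym}^eV_l^*$ be a differential operator annihilating $\mathcal W_l$. It annihilates each $E_{lk}$, since $E_{lk}\in V_k\mathcal W_l$. It also annihilates every term of degree at most one in $V_l$. Therefore $DE_l=DE\in S\cap V_l=S'_l$. If $\xi\in V_l^*$ vanishes on $S'_l$, then

$$D\,\partial_\xi E_l=\xi(DE_l)=0.$$

This holds for all such $D$, so $\partial_\xi E_l\in\mathcal W_l$. Thus (10) holds, and Lemma 4.2 gives

$$\dim S'_l+\dim S''_l\ge4+z(S'_l). \tag{15}$$

It remains to add these inequalities. Extend the union of bases of the $S'_l$ to a basis of $\widehat S$, using $b$ further vectors that each meet only two blocks. Each of them enlarges at most two projections, so

$$\sum_l\dim S''_l\le\sum_l\dim S'_l+2b.$$

Consequently,

$$\sum_l(\dim S'_l+\dim S''_l)\le2\dim\widehat S\le2\dim S.$$

Finally, suppose $q=\sum_lq_l\in\mathcal U\cap\mathrm{Sym}^eS$ with $q_l\in\mathcal U_l$. By (1), each $q_l$ is supported on $S'_l$. Hence $z(S)\le\sum_lz(S'_l)$. Summing (15) now gives $2\dim S\ge4s+z(S)$. $\square$

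*Proof of Theorem 2.1.* Choose a basis of $\mathcal U$ consisting of $m=m_ds$ powers of rational vectors, and let $F_s$ be the tensor (3). Its dimension is $(\dim V_0+m_d)s$.

By Lemma 4.1(1), in each block

$$R_0-\Big(\sum_iP_i\Big)\otimes P_1^e=\sum_iP_i\otimes(P_i^e-P_1^e)\in V_0\otimes\mathcal U_0.$$

Proposition 3.1 therefore gives $\operatorname{prank}_{\mathbb Q}F_s\le(dm_d+1)s$. Theorem 3.3 and Proposition 4.3 give $\operatorname{srank}_{\mathbb C}F_s\ge(dm_d+\theta_d)s$.

For $d=3$ we have $K=7$. Each index $i$ contributes three one-dimensional subspaces $L$ and eighteen two-dimensional ones. So $m_3\le7(3+18\cdot3)=399$, and $c_3=1/(9m_3+3)\ge1/3594$. $\square$

## 5 Consequences for the Tensor Relaxation

### 5.1 Growth of the gap

Let $\Gamma_{d,\mathbb K}(r)$ be the largest value of $\operatorname{srank}_{\mathbb K}F-\operatorname{rank}_{\mathbb K}F$ over symmetric tensors of order $d$ and rank at most $r$, in any dimension.

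**Corollary 5.1** *For every fixed $d\ge3$ and $\mathbb K\in\{\mathbb Q,\mathbb R,\mathbb C\}$,*

$$(\theta_d-1)\Big\lfloor\frac r{dm_d+1}\Big\rfloor\ \le\ \Gamma_{d,\mathbb K}(r)\ \le\ (2^{d-1}-1)\,r.$$

*Thus $\Gamma_{d,\mathbb K}(r)=\Theta(r)$ as $r\to\infty$.*

*Proof.* The lower bound follows from Theorem 2.1, and the upper bound from (2). $\square$

### 5.2 Approximation with bounded weights

The convergence theory in [3] assumes compact blocks. For a real symmetric tensor $F$ and a bound $\Lambda>0$, the corresponding $r$-term approximation models are

$$
\begin{aligned}
(H_r)\qquad&\min\ \Big\|F-\sum_{j=1}^r\lambda_j\,x_j^{\otimes d}\Big\|&&\text{s.t. }\ |\lambda_j|\le\Lambda,\ \ \|x_j\|=1,\\
(T_r)\qquad&\min\ \Big\|F-\sum_{j=1}^r\lambda_j\,x_{j,1}\otimes\cdots\otimes x_{j,d}\Big\|&&\text{s.t. }\ |\lambda_j|\le\Lambda,\ \ \|x_{j,i}\|=1.
\end{aligned}
$$

All variables are real and all norms are Euclidean. Write $v(\cdot)$ for the optimal value. Banach's theorem gives $v(H_1)=v(T_1)$. For large $r$, even a fixed proportion of extra symmetric terms may fail to match the relaxation.

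**Corollary 5.2** *Let $d\ge3$ and $s\ge1$. Put $r=(dm_d+1)s$, and let $r'<(1+c_d)r$ be a positive integer. For every sufficiently large $\Lambda$ and every $C>0$, there is a nonempty open set of real symmetric tensors, of the same format as $F_s$, on which $v(H_{r'})>C\,v(T_r)$.*

*Proof.* At $F=F_s$, Theorem 2.1 gives $v(T_r)=0$ for all sufficiently large $\Lambda$. The minimum in $(H_{r'})$ is attained by compactness, and it is positive because $r'<\operatorname{srank}_{\mathbb R}F_s$. Both optimal values are continuous in $F$, so the inequality holds near $F_s$. $\square$

The bound on the weights is needed in this argument, since Theorem 2.1 does not bound symmetric border rank. The constants $c_d$ are small, and we have not optimized them. For each order, the supremum of the ratio of symmetric rank to rank lies in $[1+c_d,\,2^{d-1}]$, and we do not determine its value.
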